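# Exact differentiation without a rate bound: monotone memoryless gain schedules exist only up to order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact differentiators with variable gains, including the predefined-time algorithm of Aldana-López et al., commonly assume that $|y^{(n+1)}(t)|\le L(t)$ and that $|\dot L|/L\le M$ for a known $M$. We determine when $M$ can be dropped. We consider the usual $(n+1)$-state structure, with correction terms that depend only on the output error and the current value of $L$. These terms are odd and nondecreasing in the error, and locally Lipschitz where the error is nonzero. In this class, $M$ can be dropped if and only if $n\le2$.

For $n=1,2$, explicit gains give finite-time convergence for every measurable, locally bounded $L$. Their growth in $L$ is optimal among power-law corrections, and adding a time base generator gives predefined-time convergence. For $n\ge3$, every differentiator in the class fails to converge, even asymptotically, for some periodic Lipschitz $L$, some admissible signal and some initial error.

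## 1. Introduction

Levant's differentiator [1] recovers the first $n$ derivatives of a signal in finite time from a constant bound on $|y^{(n+1)}|$. For constant bounds, the theory now includes Lyapunov functions [2, 3], fixed-time designs [4, 5] and optimal accuracy under noise [6].

For a variable bound $L(t)$, Levant and Livne [7, 8] scheduled the gains on its current value. Their globally convergent algorithm needs a known constant $M$ such that
$$|\dot L(t)|/L(t)\le M. \tag{1}$$
A Lyapunov analysis of variable gains is given in [9]. Aldana-López et al. [10] combined the first-order algorithm of [8] with a time base generator (TBG) to obtain convergence before a predefined time. Gómez-Gutiérrez et al. [11] extended this to every order. Both works keep condition (1).

This work asks whether (1) can be removed by a better choice of correction terms. We study memoryless schedules, in which these terms are functions of the output error and of $L(t)$. For odd, nondecreasing corrections, with the regularity stated in Definition 1, we prove three results.

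1. For $n\le2$, no rate bound is needed, and $L$ need not even be continuous (Theorem 1). With a TBG, the conclusion of predefined-time convergence in [10] holds without (1), and also at order two (Corollary 1).
2. For $n\ge3$, no schedule converges for all periodic Lipschitz bounds, however fast its gains grow with $L$ (Theorem 2).
3. The growth of the gains in Theorem 1 is optimal among power-law corrections. Removing $M$ also makes the worst-case noise error at least linear in large $L$, and a schedule alone cannot give a settling-time bound uniform in $L$ and the initial error (Theorem 3).

The closest earlier result is the variable-gain super-twisting algorithm of Gonzalez, Moreno and Fridman [12]. Its Lyapunov function does not depend on the variable gains. Read as a differentiator, it already removes (1) at order one, with gains quadratic in $L$. At that order, our contribution is linear growth and its optimality. We know of no earlier construction for $n=2$, and of no earlier obstruction covering general schedules for $n\ge3$.

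Section 2 states the problem and the auxiliary lemmas. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

**Notation.** We write $\lfloor w\rceil^a=|w|^a\operatorname{sign}(w)$. The norm $\|\cdot\|$ is the maximum norm, and $\mathcal B_\rho$ is its closed ball of radius $\rho$ about the origin. In any dimension, $A$ is the matrix with ones on the superdiagonal and zeros elsewhere, and $B=(0,\dots,0,1)^T$.

## 2. Problem statement and preliminaries

### 2.1. Problem statement: rate-free gain schedules

Let $y^{(n)}$ be locally Lipschitz, with $|y^{(n+1)}|\le L(t)$ almost everywhere (a.e.). Since a bound can be enlarged, we take $L\ge1$. Consider the algorithm
$$\dot z_i=z_{i+1}-h_i(z_0-y,L(t))\quad(0\le i<n),\qquad \dot z_n=-h_n(z_0-y,L(t)).$$
Put $e_i=z_i-y^{(i)}$, $w=e_0$ and $x=(e_1,\dots,e_n)$. The error $e=(w,x)$ satisfies
$$\dot e=Ae-h(w,L(t))+Bd(t),\qquad |d(t)|\le L(t), \tag{2}$$
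where $d=-y^{(n+1)}$. We use Filippov solutions [13]. Thus $h(0,L)$ is replaced by the convex hull of the limit values of $h(w,L)$ as $w\to0$. Uniqueness is not assumed.

**Definition 1.** A *schedule* is a locally bounded map $h:\mathbb R\times[1,\infty)\to\mathbb R^{n+1}$ that is odd in $w$ and locally Lipschitz on $\{w\ne0\}$. It is *monotone* if every $h_i(\cdot,L)$ is nondecreasing. It is a *power-law schedule* if
$$h_i(w,L)=\lambda_i(L)\lfloor w\rceil^{(n-i)/(n+1)},\qquad \lambda_i(L)>0.$$

**Definition 2.** A schedule *converges for* $L(\cdot)$ if, for every measurable $d$ with $|d|\le L$, all maximal solutions of (2) exist on $[0,\infty)$ and tend to zero. It is *rate-free* if it converges for every periodic Lipschitz $L\ge1$, constants included.

**Problem 1.** Find the orders $n$ for which a monotone rate-free schedule exists.

**Remark 1.** Every periodic Lipschitz $L\ge1$ satisfies (1) for some $M$. A schedule that handles the bounds of [8, 10, 11] without knowing $M$ is therefore rate-free. We use this weak requirement to strengthen the negative results.

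### 2.2. Constant bounds

**Lemma 1.** *Suppose that $h$ converges for every constant $L$. Then $|h_n(w,L)|>L$ for $w\ne0$, and $h_i(w,L)\to0$ as $w\to0$ for $i<n$.*

*Proof.* If $|h_n(w,L)|\le L$ with $w\neq0$, then $e=(w,h_0,\dots,h_{n-1})$ is a nonzero equilibrium for $d=h_n$.

Let $v$ be a limit value of $h(w,L)$ as $w\to0$. By oddness, the Filippov set at $w=0$ contains $\varepsilon v$ for $|\varepsilon|\le1$. For small $\varepsilon>0$, the point $\varepsilon(0,v_0,\dots,v_{n-1})$ is an equilibrium for the admissible input $d=\varepsilon v_n$. Hence it is zero. ∎

In particular, if $L\equiv1$ and $w$ vanishes on an interval, then $e$ vanishes there.

### 2.3. Reachable sets

**Definition 3.** A *run* is a solution of (2) on an interval $[0,T]$, with $L\ge1$ Lipschitz, $L(0)=1$ and $|d|\le1$. For $E\subset\mathbb R^{n+1}$, let $\mathcal S=\mathcal S(E)$ be the closure of the set of points on runs starting in $E\cup(-E)$. Put $\mathcal S_0=\{x:(0,x)\in\mathcal S\}$.

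By oddness, $\mathcal S=-\mathcal S$. Any run can be extended by a short ramp that returns $L$ to $1$ and moves the state arbitrarily little.

We use the standard closure theorem [14, Ch. 1, §4]. Let $F$ be upper semicontinuous with compact convex values. Suppose that equi-Lipschitz functions $e^j$ converge uniformly to $e$, and that the distance of $(e^j,\dot e^j)$ from the graph of $F$ tends to zero in measure. Then $\dot e\in F(e)$ a.e.

**Lemma 2.** *Let $\mathcal S$ be bounded and $D:\mathbb R^{n+1}\to[-1,1]$ continuous. Let $\ell(w)\ge1$ be constant, or equal to $1$ for $|w|<r$ and to $\Lambda$ for $|w|\ge r$, where $r>0$. From each point of $\mathcal S$, some Filippov solution of*
$$\dot e=Ae-h(w,\ell(w))+BD(e) \tag{3}$$
*stays in $\mathcal S$ for all $t\ge0$.*

*Proof.* Take runs that end with $L=1$ at points converging to the given point. Extend the $j$th run by sampling and holding $\ell(w)$ and $D(e)$ with period $1/j$. Move $L$ linearly to its new value during the first $1/j^2$ time units of each period.

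These extensions are runs, so they stay in $\mathcal S$, and they are equi-Lipschitz. On bounded intervals the total length of the ramps tends to zero. The Arzelà–Ascoli theorem and the closure theorem give the required solution. ∎

**Lemma 3.** *Let $e^*=(w^*,x^*)$ with $w^*\ne0$. There are a neighbourhood $U$ of $e^*$ and a nonempty open set $O\subset\{ww^*>0\}$ such that every point of $U$ is joined to every point of $O$ by a run with $L\equiv1$.*

*Proof.* Use $d(t)=P(t/\tau)$ on $[0,\tau]$, where $P$ is a polynomial of degree at most $n$ with $\max_{[0,1]}|P|\le1$. For small $\tau$ and $e(0)$ near $e^*$, the solution stays in a fixed region where $ww^*>0$ and $h(\cdot,1)$ is Lipschitz.

In the variables $\tilde e_i(\sigma)=\tau^{i-n-1}e_i(\tau\sigma)$, the system is an integrator chain with input $P$, plus corrections with Lipschitz constant $O(\tau)$. By Gronwall's inequality, $P\mapsto\tilde e(1)$ is a fixed linear isomorphism plus a map with Lipschitz constant $O(\tau)$, uniformly in $e(0)$.

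Fix $\tau$ small. By the contraction principle, the image contains a ball of fixed radius about the image of $P=0$. The centre of this ball is continuous in $e(0)$, which proves the claim. ∎

The next lemma derives a uniform trapping property from convergence alone.

**Lemma 4.** *If $h$ is rate-free, then for every $\rho>0$ there is $e^*$ with $w^*>0$ and $\mathcal S(\{e^*\})\subset\mathcal B_\rho$.*

*Proof.* Suppose not. Then, from every point with $w\ne0$, some run reaches the complement of $\mathcal B_\rho$.

Consider the solutions with $L\equiv1$ and $d=0$ that start on $\|e\|=\rho$. On a short fixed interval they stay in $\mathcal B_{2\rho}$ and form a compact family. None has $w\equiv0$ there, by Lemma 1. Hence, for some $\delta>0$, they all meet the compact set $Q=\mathcal B_{2\rho}\cap\{|w|\ge\delta\}$.

Cover $Q$ by finitely many sets $U_j$ from Lemma 3, and choose points $p_j$ in the corresponding sets $O_j$. From $p_j$, follow a run out of $\mathcal B_\rho$, and return $L$ to $1$ while still outside. Continue with $L\equiv1$ and $d=0$. This solution tends to zero, so it meets $Q$, and from there it can be steered to some $p_{j'}$.

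The map $j\mapsto j'$ has a cycle. Concatenating the runs along it gives a nonzero periodic solution with a periodic Lipschitz $L$, a contradiction. ∎

**Lemma 5.** *Let $h$ be monotone and rate-free, let $0<\rho\le1/2$, and let $\mathcal S\subset\mathcal B_\rho$ be given by Lemma 4. Then $\mathcal S_0$ has nonempty interior. Moreover, there is $\bar w>0$ such that, for all $L\ge1$,*
$$\int_0^{\bar w}\frac{h_i(w,L)}{1+h_0(w,L)}\,dw\le2\qquad(1\le i\le n), \tag{4}$$
$$h_0(w,L)\ge wL/2-1\qquad(0<w\le\bar w). \tag{5}$$

*Proof.* By Lemma 3, $\mathcal S$ contains a set $\{\bar w\}\times X$ with $\bar w>0$ and $X$ open and nonempty. Start at $(\bar w,x^0)$ with $x^0\in X$, constant $L$ and $d=0$. Take a solution that stays in $\mathcal S$, by Lemma 2.

While $w>0$, we have $h_i\ge0$ and $\dot e_n<-L$. So $w$ first vanishes at a time $T\le2\rho/L\le1$. Integrating the equation for $e_i$ gives $\int_0^Th_i\,dt\le2\rho+\rho T\le2$. Since $|\dot w|\le1+h_0$, this yields (4). Taking $i=n$, and using $h_n>L$ and the monotonicity of $h_0$, gives (5).

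By (5), there are $r_k\downarrow0$ and $\Lambda_k$ with $h_0(r_k,\Lambda_k)\ge k$. For $L\equiv\Lambda_k$, monotonicity gives $\dot w=-(1+O(1/k))h_0$ while $w\ge r_k$. Thus $w$ reaches $r_k$ in time $O(1/k)$. At that moment,
$$x=x^0-J^k+O(1/k),\qquad J_i^k=\int_{r_k}^{\bar w}\frac{h_i(w,\Lambda_k)}{h_0(w,\Lambda_k)}\,dw\in[0,4].$$
Along a subsequence $J^k\to J$, and $J$ does not depend on $x^0$. Hence $X-J\subset\mathcal S_0$. ∎

### 2.4. Invariant sets of a relay system

For $\zeta=(\zeta_1,\dots,\zeta_q)$, $g\in\mathbb R^q$ and constants $c,K$, consider
$$\dot\zeta=A\zeta-g\zeta_1+B\big(D(\zeta)-\eta(t)\big), \tag{6}$$
where $|\eta|\le K$, and $\eta=c\operatorname{sign}(\zeta_1)$ a.e. on $\{\zeta_1\neq0\}$. The next lemma is a volume argument based on Liouville's formula.

**Lemma 6.** *Let $q\ge2$, and let $\Sigma\subset\mathcal B_\rho$ be a compact set containing a nonzero point. Suppose that, for every constant $D\in[-1,1]$ and for $D(\zeta)=\zeta_q/\rho$, each point of $\Sigma$ starts a solution of (6) that stays in $\Sigma$ on $[0,1]$. Then $\rho g_1\ge1$.*

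*Proof.* A solution with $\zeta_1\equiv0$ is zero, so $\Sigma$ contains a point with $\zeta_1\ne0$. Near it, (6) is an affine system that is controllable from $D$. Since $\Sigma$ is closed, piecewise constant inputs show that it contains a small-time reachable set of this system. Hence $\operatorname{vol}\Sigma>0$.

Now take $D=\zeta_q/\rho$, and let $C$ bound all speeds in $\mathcal B_{2\rho}$. For small $t$, the set
$$Z_t=\{\zeta\in\mathcal B_\rho:|\zeta_1|\le Ct,\ |\zeta_2|\le Ct\}$$
has volume $O(t^2)$. Along a solution starting in $\mathcal B_\rho\setminus Z_t$, one of $\zeta_1,\zeta_2$ has no zero in $[0,t]$. Also, $\dot\zeta_1=\zeta_2$ on $\zeta_1=0$. So the solution meets this hyperplane at most once, and transversally. It is therefore locally unique in both time directions, and the time-$t$ map is injective and piecewise smooth on $\mathcal B_\rho\setminus Z_t$.

On either side of the hyperplane the divergence is $1/\rho-g_1$. A crossing contributes to the Jacobian matrix a factor $I+\beta B(1,0,\dots,0)$, for some scalar $\beta$. This factor has determinant one because $q\ge2$. Since the map sends $\Sigma\setminus Z_t$ into $\Sigma$,
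$$\operatorname{vol}\Sigma\ge\exp\big((1/\rho-g_1)t\big)\big(\operatorname{vol}\Sigma-O(t^2)\big).$$
Comparing the terms of order $t$ gives $1/\rho\le g_1$. ∎

## 3. Main results

### 3.1. Orders one and two

**Theorem 1.** *Consider the schedules*
$$n=1:\quad h=\big(6L\lfloor w\rceil^{1/2},\ 2L\operatorname{sign}w\big), \tag{7}$$
$$n=2:\quad h=\big(100L^2\lfloor w\rceil^{2/3},\ 100L^2\lfloor w\rceil^{1/3},\ 2L\operatorname{sign}w\big). \tag{8}$$
*Each admits a continuous, positive definite, proper function $V$, independent of $L$, with the following property. For every measurable, locally bounded $L\ge1$, all solutions of (2) satisfy*
$$V(e(t))\le\max\Big\{0,\ V(e(t_0))-\int_{t_0}^tL(\sigma)\,d\sigma\Big\},\qquad t\ge t_0. \tag{9}$$
*In particular, both schedules are rate-free, and the settling time is at most $V(e(0))$.*

*Proof.* For $n=1$, put $\Psi=2\sqrt{\max\{w,0\}}$. For $n=2$, put $s=\lfloor w\rceil^{1/3}$ and define $\Psi\ge0$ by
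$$\Psi^2=\begin{cases}\max\{e_1-s^2,\ s^2\},&s\ge0,\\ \max\{e_1+2s^2,\ 0\},&s\le0.\end{cases}$$
Let $W(e)=\Psi(e)-e_n$ and $V(e)=\max\{W(e),W(-e)\}$. Then $V\ge|e_n|$ and $2V(e)\ge\Psi(e)+\Psi(-e)$, so $V$ is positive definite. It is continuous, and homogeneous of degree one for the weights $(n+1,\dots,1)$. Hence it is proper.

*Step 1: we show that $\dot\Psi\le-4L$ a.e. on the set where $W>0$, $\Psi>0$ and $w\ne0$.*

For $n=1$, the inequality $e_1<\Psi$ gives
$$\dot\Psi=e_1/\sqrt w-6L\le2-6L\le-4L.$$

For $n=2$, it suffices to differentiate an active branch of the maximum. If $\Psi=s>0$, then $e_1\le2s^2$, and
$$\dot s=\frac{e_1-100L^2s^2}{3s^2}\le\frac{2-100L^2}{3}\le-4L.$$
Otherwise $\Psi=\sqrt\xi$, where $\xi=e_1-s^2$ for $s>0$ and $\xi=e_1+2s^2$ for $s<0$. Direct differentiation gives
$$\dot\xi=\begin{cases}e_2-\dfrac{100L^2+2}{3}|s|-\dfrac{2\xi}{3|s|},&s>0,\\[2mm] e_2-\dfrac{100L^2-8}{3}|s|-\dfrac{4\xi}{3|s|},&s<0.\end{cases}$$
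In both cases, the product of the two subtracted terms is at least $200L^2\xi/9$. Their sum is therefore at least $9L\sqrt\xi$. Since $e_2<\sqrt\xi$, we get $\dot\xi\le-8L\sqrt\xi$, as required.

*Step 2: we show that $W+\int L$ is nonincreasing on every interval $I$ where $W>0$.*

Where $\Psi>0$, the zeros of $w$ are isolated. Indeed, there are none for $n=1$. For $n=2$, such a zero has $e_1>0$, so $\dot w>0$ nearby. Step 1 and continuity show that $\Psi+4\int L$ is nonincreasing while $\Psi>0$. Consequently, once $\Psi$ vanishes in $I$, it stays zero in $I$.

While $\Psi>0$, the claim follows from $|\dot e_n|\le3L$.

While $\Psi=0$, we have $w\le0$ and $e_n<0$. The set $\{w=0\}$ is null there. Indeed, a.e. on that set $\dot w=0$, so $e_1=0$. For $n=2$, the same argument gives $e_2=0$ a.e. on it. Both conclusions conflict with $e_n<0$. Hence $w<0$ a.e., and $\dot W=-\dot e_n\le-L$.

Step 2 also applies to the solution $-e$, and (9) follows. ∎

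**Corollary 1.** *Let $n\in\{1,2\}$ and $T_c,\alpha>0$. Let $|y^{(n+1)}|\le L(t)$, where $L\ge0$ is measurable and locally bounded. In (7) or (8), replace $L$ by*
$$\Lambda(t)=\begin{cases}\max\{1,\ L(t),\ (\alpha(T_c-t))^{-1}\},&t<T_c,\\ \max\{1,\ L(t)\},&t\ge T_c.\end{cases}$$
*Then $e(t)=0$ for all $t\ge T_c\big(1-\exp(-\alpha V(e(0)))\big)$.*

*Proof.* Apply (9) with the bound $\Lambda$ on compact subintervals of $[0,T_c)$, and use $\int_0^t\Lambda\ge-\alpha^{-1}\ln(1-t/T_c)$. By continuity $e(T_c)=0$, and (9) applies again from $T_c$. ∎

**Remark 2.** The TBG is the one used in [10]. As in that work, each trajectory settles before the gain becomes singular. Here no change of time or coordinates is needed.

### 3.2. Orders three and higher

**Theorem 2.** *Let $n\ge3$.*

*(a) No monotone schedule is rate-free.*

*(b) Let $h$ be any schedule, monotone or not, that converges for every constant $L$. There is $\rho>0$ such that, for every $\delta>0$, some run starts in $\mathcal B_\delta$ and ends outside $\mathcal B_\rho$.*

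*Proof.* Let $h$ converge for every constant $L$. We will find $\rho\in(0,1/2]$ for which no set $\mathcal S=\mathcal S(E)$ satisfies
$$\mathcal S\subset\mathcal B_\rho\quad\text{and}\quad\mathcal S_0\text{ has nonempty interior}. \tag{10}$$
Part (a) then follows from Lemma 5, and part (b) follows by taking $E=\mathcal B_\delta$. We may assume that (10) holds for some $E$ with $\rho=1/2$.

The plan is to raise $L$ whenever $|w|$ reaches a small threshold. As the threshold tends to zero, the error follows a system of the form (6) in dimension $n$ or $n-1$.

*Step 1: choice of thresholds.* We claim that there are $r_k\downarrow0$ and $\Lambda_k\ge1$ with $h_0(r_k,\Lambda_k)\ge1$.

Otherwise, there is $\delta>0$ with $h_0(w,\Lambda)<1$ for all $0<w\le\delta$ and all $\Lambda$. By (10) and symmetry, $\mathcal S$ contains a point with $w=0$ and $e_1>0$. Lemma 2 with $\ell\equiv1$ then gives a point of $\mathcal S$ with $w=\delta'\in(0,\delta)$. From it, apply Lemma 2 with $\ell\equiv\Lambda$ and $D=0$. Since $\dot w\ge-3/2$ for $0<w\le\delta$, the variable $w$ stays positive for a time at least $2\delta'/3$. By Lemma 1, $e_n$ meanwhile changes by at least $2\delta'\Lambda/3$. This is impossible for large $\Lambda$.

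Put
$$\varepsilon_k=\sup\{|h_i(w,1)|:|w|\le r_k,\ i<n\}.$$
By Lemma 1, $\varepsilon_k\to0$, so we may assume $\varepsilon_k<1/2$. Define $G^k\in\mathbb R^n$ by
$$G_i^k=\frac{h_i(r_k,\Lambda_k)-h_i(r_k,1)}{h_0(r_k,\Lambda_k)-h_0(r_k,1)},\qquad1\le i\le n. \tag{11}$$
Pass to a subsequence along which $h_n(r_k,1)\to c$, and along which either $G^k$ converges, or $\|G^k\|\to\infty$ and $G^k/\|G^k\|\to v$. Fix these sequences. They do not depend on $\rho$ or $E$.

*Step 2: motion in a strip.* Let $\mathcal S$ now be any set satisfying (10) with $\rho\le1/2$. Let $D$ be a constant in $[-1,1]$, or $e_n/\rho$ clipped to $[-1,1]$. Apply Lemma 2 with $r=r_k$ and $\Lambda=\Lambda_k$, starting at $(0,x^0)$ with $x^0\in\mathcal S_0$. We omit the index $k$ from these solutions.

Since $h_0(r_k,\Lambda_k)>|e_1|$, the solution stays in the strip $|w|\le r_k$. It satisfies, a.e.,
$$\dot w=e_1-H_0-\mu,\qquad \dot x=Ax-(H_1,\dots,H_n)-\mu G^k+BD. \tag{12}$$
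Here $H(t)$ is a Filippov value of $h(w,1)$. Thus $|H_i|\le\varepsilon_k$ for $i<n$, and $|H_n|\le K$ with $K$ independent of $k$. The multiplier $\mu$ vanishes where $|w|<r_k$. Almost everywhere on $|w|=r_k$, it satisfies $\mu w\ge0$ and $\mu=e_1-H_0$.

We will use the following fact and its mirror image for negative $e_1$.

**(F)** *If $e_1\ge\varepsilon>2\varepsilon_k$ on an interval, then $\mu\ge0$ a.e. there. After an initial part of length at most $4r_k/\varepsilon$, we have $w=r_k$ and, a.e., $\mu\ge\varepsilon/2$.*

Indeed, $\mu\in\{0,e_1-H_0\}$ a.e., and $\dot w\ge\varepsilon/2$ a.e. on $\{w<r_k\}$.

*Step 3: the case $G^k\to g$.* Since $|\mu|\le1$, the functions $x$ are equi-Lipschitz. Along a subsequence, $x\to\zeta$ uniformly on $[0,1]$, and $H_n\to\eta$ weak-$*$. The limit $\zeta$ starts at $x^0$ and takes values in $\mathcal S_0$.

The first equation of (12) gives $\int_0^t\mu\to\int_0^t\zeta_1$. By (F), $\eta=c\operatorname{sign}(\zeta_1)$ a.e. where $\zeta_1\ne0$. Hence $\zeta$ solves (6). Lemma 6, with $q=n$ and $\Sigma=\mathcal S_0$, gives $\rho g_1\ge1$.

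*Step 4: the case $\|G^k\|\to\infty$ with $v_1\le0$.* Choose $x^0\in\mathcal S_0$ with first coordinate $2\varepsilon>0$. Let $t_k$ be the first time in $[0,1]$ at which $e_1=\varepsilon$, or $1$ if there is none. Put $m_k=\int_0^{t_k}\mu\ge0$. By (F) and (12),
$$m_k\ge\frac\varepsilon2\Big(t_k-\frac{4r_k}{\varepsilon}\Big),\qquad m_kG^k=x^0-x(t_k)+O(t_k).$$
So $m_k\|G^k\|$ is bounded, whence $m_k\to0$ and $t_k\to0$. The first coordinate now gives $m_kG_1^k\to\varepsilon>0$. However, $v_1\le0$ gives $\limsup m_kG_1^k\le0$. In this case (10) is impossible.

*Step 5: the case $\|G^k\|\to\infty$ with $v_1>0$.* Write $G^k=a_k(1,g^k)$, where $a_k\to\infty$ and $g^k\to g\in\mathbb R^{n-1}$. Put $\hat x=(e_2,\dots,e_n)$ and $\zeta^k=\hat x-g^ke_1$. Then
$$\dot e_1=e_2-H_1-a_k\mu,\qquad \dot\zeta^k=A\hat x-g^ke_2+B(D-H_n)+O(\varepsilon_k). \tag{13}$$

First, $e_1\to0$ locally uniformly on $(0,1]$. To see this, fix $\varepsilon>0$ and consider an interval on which $e_1\ge\varepsilon$. By (F), $\dot e_1\le1$ throughout, and $\dot e_1\le1-a_k\varepsilon/2$ after the initial part. So the interval has length $o(1)$, and $e_1$ exceeds its starting value by at most $o(1)$. For fixed $\tau>0$ and large $k$, a maximal such interval that meets $[\tau,1]$ must therefore start at the value $\varepsilon$. Hence $e_1\le\varepsilon+o(1)$ on $[\tau,1]$. The lower bound is symmetric.

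By (13), the functions $\zeta^k$ are equi-Lipschitz. Along a subsequence, $\zeta^k\to\zeta$ uniformly on $[0,1]$ and $H_n\to\eta$ weak-$*$. Also $\hat x\to\zeta$ locally uniformly on $(0,1]$. Thus $\zeta$ satisfies the differential equation in (6), and takes values in the compact set
$$\Sigma=\{\zeta\in\mathbb R^{n-1}:(0,0,\zeta)\in\mathcal S\}.$$
Its initial value is $\hat x(0)-ge_1(0)$. Since $\mathcal S_0$ has interior, this value is nonzero for some $x^0$. Taking $x^0=(0,\zeta^0)$ shows that every $\zeta^0\in\Sigma$ occurs as an initial value.

It remains to identify $\eta$. Suppose that $\zeta_1\ge2\varepsilon>0$ on $[t_1,t_2]\subset(0,1]$. For large $k$, we have $e_2-H_1\ge\varepsilon$ there. The function $p=e_1-h_0(r_k,1)$ tends to zero uniformly on this interval.

Almost everywhere, $\mu>0$ requires $w=r_k$ and $\mu=p$. So $\dot p\ge\varepsilon$ a.e. on the set where $p\le0$ or $w<r_k$. Therefore, within time $o(1)$ of $t_1$, there is an instant with $p>0$ and $w=r_k$. From then until $t_2$, the inequality $\dot p\ge\varepsilon-a_k\max\{p,0\}$ keeps $p$ positive. Consequently $w$ stays at $r_k$, because $e_1-h_0(w,1)>0$ for $w$ just below $r_k$.

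Thus $H_n=h_n(r_k,1)$ on $[t_1+o(1),t_2]$, and $\eta=c$ a.e. on $[t_1,t_2]$. The case $\zeta_1<0$ is symmetric. Lemma 6 applies with $q=n-1\ge2$ and gives $\rho g_1\ge1$.

In Steps 3 and 5, the vector $g$ is determined by the sequences fixed in Step 1. Any $\rho\in(0,1/2]$ with $\rho g_1<1$ therefore excludes (10). ∎

**Remark 3.** Step 5 explains the threshold. Large gains can confine the two errors $e_0$ and $e_1$, leaving a relay system of dimension $n-1$. In dimension one, a relay drives the state to zero. In higher dimensions, its transversal crossings preserve volume, and the disturbance can expand volume in a small ball.

**Remark 4.** Theorem 2 concerns schedules defined for all $L\ge1$. If an upper bound for $L$ is known in advance, constant gains suffice. The theorem does not cover additional states or explicit time dependence. For an algorithm that becomes a monotone schedule after a deadline, it shows that an error introduced after the deadline may never be removed.

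### 3.3. The cost of removing the rate bound

**Theorem 3.** *Let $h$ be a monotone rate-free schedule, and let $\bar w$ be as in Lemma 5.*

*(a) If $h$ is a power-law schedule, then $\lambda_n(L)>L$. Moreover, there is $c>0$ such that, for all large $L$,*
$$\lambda_0(L)\ge cL\quad(n=1),\qquad \lambda_0(L),\lambda_1(L)\ge cL^2\quad(n=2).$$

*(b) For every $T>0$, some run with $d=0$ has $e(T)\ne0$.*

*(c) Let $L$ be constant, $0<N\le\bar w$ and $NL\ge16$. For some admissible signal and some measurement noise bounded by $N$, there is a periodic error whose component $e_1$ has mean at least $NL/16$.*

*Proof.* (a) Lemma 1 gives $\lambda_n>L$, and (5) gives $\lambda_0\ge cL$ for large $L$. This settles $n=1$.

For $n=2$, Lemma 5 gives a point of $\mathcal S\subset\mathcal B_{1/2}$ with $w=0$ and $e_1=\varepsilon>0$. Follow a solution in $\mathcal S$ with constant $L$ and $d=0$. Until $e_1$ vanishes, we have $w>0$ and $\dot e_2<-L$. So this phase lasts at most $1/L$. Throughout it $\lambda_0w^{2/3}\le1$, because $\dot w<0$ at equality. Hence $\dot e_1\ge-1-\lambda_1\lambda_0^{-1/2}$, and
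$$1+\lambda_1\lambda_0^{-1/2}\ge\varepsilon L.$$
On the other hand, (4) with $i=1$ gives $\tfrac34\lambda_1\bar w^{4/3}\le2(1+\lambda_0\bar w^{2/3})$. Thus $\lambda_1\le C\lambda_0$ for large $L$, and
$$C\lambda_0^{1/2}\ge\lambda_1\lambda_0^{-1/2}\ge\varepsilon L/2.$$
Both quadratic bounds follow.

(b) Apply Fatou's lemma to the sum of the integrands in (4). Together with (5), it gives a fixed $r\in(0,\bar w)$ and $\Lambda_k\to\infty$ such that $h_0(r,\Lambda_k)\to\infty$ and the vectors $G^k$ in (11), with $r_k=r$, are bounded.

Consider (3) with these parameters and $D=0$, starting from $w=0$ and $\|x\|=R$. While $|e_1|<h_0(r,\Lambda_k)$, every solution has $|w|\le r$ and satisfies (12). Therefore $u=x-G^kw$ obeys
$$\dot u=Au-G^ku_1+O(1),$$
uniformly in $k$ and $R$. Gronwall's inequality, in both time directions, gives a constant $C_T$ with
$$R/C_T-C_T\le\|u(t)\|\le C_T(R+1)$$
on $[0,T]$, as long as that restriction on $e_1$ holds.

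Choose $R>C_T^2$, and then $k$ so large that the restriction holds on all of $[0,T]$. The solutions of (3) from this initial state are then uniformly bounded on $[0,T]$ and nonzero at $T$. By the closure theorem, sufficiently fine sampled runs, as in Lemma 2, are also nonzero at $T$.

(c) By (4), some $r\in[N/4,N/2]$ satisfies $h_n(r,L)\le8(1+h_0(r,L))/N$. By (5), $h_0(r,L)\ge1$. Hence $h_0(r,L)/h_n(r,L)\ge N/16$.

Let $\sigma(t)=\pm1$ be a square wave with mean $\theta=L/h_n(r,L)\in(0,1)$. Integrating from the last equation upwards gives a periodic solution of
$$\dot e=Ae-\sigma(t)h(r,L)+BL$$
in which $e_{i+1}$ has mean $\theta h_i(r,L)$ for $i<n$, and $e_0$ has mean zero. For a short period, $|e_0|\le N/2$. The noise $\nu=e_0-\sigma r$ then satisfies $|\nu|\le N$, and the measured error $z_0-(y+\nu)$ equals $\sigma r$. So $e$ is an error of the noisy differentiator with $d=L$. The mean of $e_1$ is $\theta h_0(r,L)\ge NL/16$. ∎

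**Remark 5.** By (a), every exponent of $L$ in (7) and (8) is optimal. By (b), no monotone schedule alone has the predefined-time property of Corollary 1. Part (c) should be compared with the first-derivative error $O(L^{1/(n+1)}N^{n/(n+1)})$ of Levant's differentiator [1]. At a fixed noise level, dropping $M$ changes the dependence on $L$ from a root to at least linear growth.

## 4. Examples and state-of-the-art comparison

Both examples are analytical.

**Example 1.** Let $y=\sin\phi$ with $\phi(t)=\exp(t^2)$. Then
$$y^{(3)}=(\phi^{(3)}-\dot\phi^3)\cos\phi-3\dot\phi\ddot\phi\sin\phi.$$
At the zeros of $y$, $|y^{(3)}|$ grows faster than every exponential. The same holds for $|\ddot y|$ at the times when $|y|=1$. Condition (1) forces $L(t)\le L(0)\exp(Mt)$. So this signal lies outside the classes of [8, 10, 11] at orders one and two, for every $M$. Corollary 1, with $n=2$ and
$$L=\phi^{(3)}+\dot\phi^3+3\dot\phi\ddot\phi,$$
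recovers $y$, $\dot y$ and $\ddot y$ exactly before $T_c$, from any initial condition.

**Example 2.** After its deadline, the algorithm of [10] uses the monotone schedule of [8]. Its first component has the form
$$h_0=aL^{1/2}\lfloor w\rceil^{1/2}+bMw.$$
This violates (5) for all positive $a$, $b$ and $M$. Hence each tuning fails for some periodic Lipschitz bound, although a rate-free schedule of the same order exists. The gains of [12], quadratic in $L$, suffice at this order. Theorems 1 and 3 show that the least possible growth for power-law corrections is linear.

## 5. Conclusion

Among monotone memoryless schedules, the rate bound on $L$ can be removed exactly at orders one and two. At those orders we gave explicit gains of optimal power-law growth, and a TBG makes them converge in predefined time. From order three on, every such schedule has a nonconvergent error for some periodic Lipschitz bound.

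Two questions remain open. For nonmonotone schedules with $n\ge3$, Theorem 2(b) excludes stability that is uniform in $L$, but not convergence for each $L$ separately. Correction terms that are not odd are not covered.

## References

1. A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control* 76 (2003), 924–941.
2. E. Cruz-Zavala, J. A. Moreno. Levant's arbitrary-order exact differentiator: a Lyapunov approach. *IEEE Trans. Automat. Control* 64 (2019).
3. M. Zapf, J. A. Moreno, M. Horn. Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656.
4. R. Seeber, H. Haimovich, M. Horn, L. Fridman, H. De Battista. Robust exact differentiators with predefined convergence time. arXiv:2005.12366.
5. J. A. Moreno. Arbitrary order fixed-time differentiators. arXiv:2011.02012.
6. R. Seeber, H. Haimovich. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.
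7. A. Levant, M. Livne. Exact differentiation of signals with unbounded higher derivatives. *IEEE Trans. Automat. Control* 57 (2012), 1076–1080.
8. A. Levant, M. Livne. Globally convergent differentiators with variable gains. *Int. J. Control* 91 (2018).
9. J. A. Moreno. Exact differentiator with varying gains. *Int. J. Control* 91 (2018).
10. R. Aldana-López, D. Gómez-Gutiérrez, M. A. Trujillo, M. Navarro-Gutiérrez, J. Ruiz-León, H. M. Becerra. A predefined-time first-order exact differentiator based on time-varying gains. *Int. J. Robust Nonlinear Control* (2021), doi:10.1002/rnc.5536; arXiv:2104.02140.
11. D. Gómez-Gutiérrez, R. Aldana-López, R. Seeber, M. T. Angulo, L. Fridman. An arbitrary-order predefined-time exact differentiator for signals with exponential growth bound. arXiv:2106.00822.
12. T. Gonzalez, J. A. Moreno, L. Fridman. Variable gain super-twisting sliding mode control. *IEEE Trans. Automat. Control* 57 (2012), 2100–2105.
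13. A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.
14. J.-P. Aubin, A. Cellina. *Differential Inclusions.* Springer, 1984.
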